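\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{\mathbf{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\tilde O}

\title{Linear Convergence of Stochastic Composition Optimization\\ without a Smooth Outer Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Huang gave a linear convergence theorem for strongly convex, linearly constrained composition problems with $m$ inner and $n$ outer components. It needs smooth outer functions, and so do the later improvements of its query bound. We show that linear convergence survives without this hypothesis. If the outer functions are convex and Lipschitz, an accelerated prox-linear method uses $\tO((m+m^{7/8}\sqrt{\kappa_g})\log(1/\epsilon))$ queries to the inner maps, where the condition number $\kappa_g$ involves only their curvature. If the outer functions are also smooth, with condition number $\kappa_f\ge\kappa_g$, the term $m^{7/8}\sqrt{\kappa_g}$ can be replaced by $m^{3/4}(\kappa_g\kappa_f)^{1/4}$. The smaller of these bounds is optimal up to logarithms, even among randomized algorithms that know the outer functions completely. For smooth, possibly nonconvex outer functions accessed through component gradients, we obtain $\tO((N+\sqrt{N\kappa}+N^{3/4}(\kappa_-\kappa)^{1/4})\log(1/\epsilon))$ queries in total. Here $N=m+n$, $\kappa$ is the usual condition number, and $\kappa_-\le\kappa$ ignores the positive curvature of the outer functions.
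\end{abstract}

\section{Introduction}
Yu and Huang \cite{YH} studied the following constrained, finite-sum version of the stochastic composition problem of \cite{WFL}:
\begin{equation}\label{eq:prob}
\min_{x,\omega}\ F(x)+R(\omega)\quad\text{s.t.}\quad Ax+B\omega=0,
\qquad F=f\circ g,\quad f=\frac1n\sum_{i=1}^nf_i,\quad g=\frac1m\sum_{j=1}^mg_j.
\end{equation}
The inner maps are $g_j:\mathbb R^q\to\mathbb R^r$, the outer functions are $f_i:\mathbb R^r\to\mathbb R$, and $R$ is closed and convex. Their main theorem states that the algorithm com-SVR-ADMM converges linearly when $F$ is strongly convex and both $F$ and the $f_i$ are smooth.

Outer smoothness enters because the algorithm evaluates $\nabla f_i$ at an estimate of $g(x)$. The estimation error is multiplied by the Lipschitz constant of $\nabla f_i$, and the query bound diverges with this constant. In this paper we show that the divergence can be avoided. For convex outer functions, we determine how much outer smoothness reduces the number of inner queries.

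\subsection{Motivating Examples}
Let the coordinates of $g$ be convex empirical risks. Minimizing the largest of them corresponds to $f(y)=\max_k y_k$. Minimizing one of them under bounds on the others leads to an exact penalty $f(y)=y_1+C\nm{(y_2,\dots,y_r)_+}$. Both outer functions are convex, Lipschitz and nonsmooth. Their smoothed versions, such as the augmented Lagrangians in \cite{XX}, have large positive curvature and no negative curvature.

Mean--variance minimization can be written with $r=2$ and a concave quadratic outer function \cite{XX,ZXc}. To include such problems, we allow outer functions with bounded negative curvature.

\subsection{Related Works}
Write $N=m+n$ and omit the factor $\log(1/\epsilon)$. For smooth strongly convex compositions, the query bound of \cite{YH} is $N+\kappa^4$, as computed in \cite{Huo}. Other bounds are $N+\kappa^3$ \cite{LWL,Huo}, $N+\kappa^{2.5}$ \cite{XX}, $N+N^{2/3}\kappa$ \cite{ZXs}, and $m+\sqrt m\,\kappa$ for $n=1$ \cite{ZXc}. The full accelerated gradient method costs $N\sqrt\kappa$. The definition of $\kappa$ varies somewhat among these papers, but it always involves outer smoothness. Xu and Xu \cite{XX} leave the lower bound open.

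For ordinary finite sums, $n+\sqrt{n\kappa}$ is optimal with convex components \cite{WS}. With nonconvex components the rate is $n+n^{3/4}\sqrt\kappa$ \cite{AZ}, with a matching bound for linear-span methods under average smoothness \cite{ZG}. Allen-Zhu \cite{AZ} also distinguishes upper from lower curvature, and our Theorem~\ref{thm:2} is a compositional analogue of his bound.

Nonsmooth convex outer functions are usually treated by prox-linear methods, which linearize $g$ and keep $f$ in the subproblem \cite{DP}. The variance reduced versions \cite{ZXp,TPN,WG} are the methods closest to ours. They seek stationary points of nonconvex compositions, and the finite-sum bound in \cite{ZXp,WG} is $m+m^{4/5}/\epsilon$.

\subsection{Contribution}
Let $C_f,C_g$ be Lipschitz constants of $f$ and the $g_j$. Let $L_f,L_g$ be Lipschitz constants of the derivatives of the $f_i$ and $g_j$, with $L_f=\infty$ allowed. Let $\rho\le L_f$ bound the negative curvature of the $f_i$, and let $\mu$ be the strong convexity parameter. Define
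\begin{equation}\label{eq:kappa}
\begin{gathered}
\kappa_g=\frac{C_fL_g}{\mu},\qquad \kappa_f=\frac{C_g^2L_f}{\mu},\qquad \kappa_\rho=\frac{C_g^2\rho}{\mu},\qquad \kappa=1+\kappa_g+\kappa_f,\\
\kappa_-=1+\kappa_g+\kappa_\rho,\qquad \kappa_+=1+\kappa_g+\min\{\kappa_f,\sqrt m\,\kappa_g\}.
\end{gathered}
\end{equation}
Both $\kappa_-$ and $\kappa_+$ are at most $\kappa$, and both are finite when $L_f=\infty$. Up to logarithms, our results are as follows.
\begin{itemize}
\item Linear convergence holds with $m+\sqrt{\kappa_-}+m^{3/4}(\kappa_-\kappa_+)^{1/4}$ inner queries and $\sqrt{\kappa_-}$ strongly convex prox-linear subproblems. Neither $F$ nor the $f_i$ need be differentiable (Theorem~\ref{thm:1}).
\item If the $f_i$ are smooth, then $N+\sqrt{N\kappa}+N^{3/4}(\kappa_-\kappa)^{1/4}$ queries in total suffice, using only the component oracles of \cite{YH} (Theorem~\ref{thm:2}).
\item For convex outer functions, the inner query bound is optimal for every $m$ and all $1\le\kappa_g\le\kappa_f\le\infty$ (Theorem~\ref{thm:3}).
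\end{itemize}

\subsection{Notation}
We use $\nm{\cdot}$ for Euclidean and spectral norms, $\partial g$ for the Jacobian, and $\rms{Y}=(\E\nm Y^2)^{1/2}$ for random $Y$. An \emph{inner query} returns $g_j(x)$ and $\partial g_j(x)$ for one index $j$ and one point $x$ of the domain $\mathbb X$ specified below. An \emph{outer query} returns one gradient $\nabla f_i(y)$. The symbols $O$, $\Omega$ and $\lesssim$ hide absolute constants. The symbol $\tO$ also hides a factor $\nu=2+\ln\min\{q,r\}$ and a power of $\log(2\kappa_-)$ in Theorem~\ref{thm:1}, or of $\log(2\kappa)$ in Theorem~\ref{thm:2}.

\section{Algorithm}
We eliminate $\omega$ by setting
\[
h(x)=\min\{R(\omega):Ax+B\omega=0\},\qquad \Phi=F+h.
\]
Minimizing a function that contains $h$ means minimizing over feasible pairs $(x,\omega)$. The algorithm has two options. Option I keeps $f$ in its subproblems. Option II uses only outer queries. With a sufficiently large absolute constant $C_1$, the parameters are
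\[
\begin{array}{lllll}
\text{Option I:}&\bar N=m,&\bar\kappa=\kappa_+,&M=1000\mu\kappa_-,&D_0=D,\\
\text{Option II:}&\bar N=N,&\bar\kappa=\kappa,&M=1000\mu(\kappa_-+\kappa/N),&D_0=\sqrt\kappa\,D,
\end{array}
\]
\[
\tau=\max\Big\{\mu,\sqrt{M\mu\bar\kappa/\bar N}\Big\},\qquad \Lambda=52\big(1+\ln(6\sqrt{M/\mu})\big),\qquad \Gamma=C_1\nu\Lambda^3.
\]
Here $D$ bounds the distance from the initial point $x^0$ to the minimizer $x^*$ of $\Phi$. In both options $\mu\bar\kappa/\bar N\le M$, so $\mu\le\tau\le M$.

As in Catalyst \cite{LMH}, we accelerate on Moreau envelopes. We use two of them:
\[
H(c)=\min_u\Big\{\Phi(u)+\frac M2\nm{u-c}^2\Big\},\qquad H_\tau(w)=\min_c\Big\{H(c)+\frac\tau2\nm{c-w}^2\Big\}.
\]
Denote the minimizers by $u(c)$ and $p(w)$. These maps are firmly nonexpansive and fix $x^*$. The gradients $\nabla H(c)=M(c-u(c))$ and $\nabla H_\tau(w)=\tau(w-p(w))$ are $M$- and $\tau$-Lipschitz. The function $H_\tau$ is strongly convex with parameter $(1/\mu+1/M+1/\tau)^{-1}\ge\mu/3$.

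\subsection{Variance Reduced Estimators}
The \emph{state} of the algorithm is a pair $(a,y)$ that approximates $(u(c),g(u(c)))$ for the current center $c$. We keep estimates $\hat g$, $\hat J$, $\hat v$ of $g(a)$, $\partial g(a)$, $\nabla f(y)$. Option I uses neither $y$ nor $\hat v$.

A \emph{reset} computes these quantities exactly and records $a_0=a$. When the state moves to $(a',y')$, an \emph{update with batch size $b$} draws $b$ independent uniform indices $j$, and likewise $i$, and sets
\begin{equation}\label{eq:update}
\begin{aligned}
\hat g&\leftarrow\hat g+\partial g(a_0)(a'-a)+\frac1b\sum_j\big[g_j(a')-g_j(a)-\partial g_j(a_0)(a'-a)\big],\\
\hat J&\leftarrow\hat J+\frac1b\sum_j\big[\partial g_j(a')-\partial g_j(a)\big],\qquad
\hat v\leftarrow\hat v+\frac1b\sum_i\big[\nabla f_i(y')-\nabla f_i(y)\big].
\end{aligned}
\end{equation}
These are SARAH/SPIDER recursions \cite{SARAH,SPIDER}. The first-order correction in $\hat g$ follows \cite{ZXp}.

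\subsection{The Prox-Linear Refinement}
Let $\bar J$ be $\hat J$ with its singular values clipped at $C_g$. For a center $c$, define
\begin{equation}\label{eq:model}
\ell(u)=\hat g+\bar J(u-a),\qquad \psi_c(u)=h(u)+\frac M2\nm{u-c}^2,\qquad \hat P(u)=f(\ell(u))+\psi_c(u).
\end{equation}
The model $\hat P$ is strongly convex because $M>\rho C_g^2$. A \emph{refinement} moves the state to $(a',\ell(a'))$, where $a'$ is found as follows.

In \textbf{Option I}, $a'$ is the minimizer of $\hat P$.

In \textbf{Option II}, put $\alpha=M+4800\mu\kappa_f$, $I=\lceil300\alpha/M\rceil$ and $u_0=a$. For $t=0,\dots,I-1$, draw a fresh uniform index $i$ and set
\begin{equation}\label{eq:sgd}
v_t=\bar J^T\big(\nabla f_i(\ell(u_t))-\nabla f_i(y)+\hat v\big),\qquad
u_{t+1}=\arg\min_u\Big\{\ip{v_t}{u}+\psi_c(u)+\frac\alpha2\nm{u-u_t}^2\Big\}.
\end{equation}
Then $a'$ is drawn uniformly from $u_1,\dots,u_I$.

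\subsection{The Accelerated Loops}
The routine $\mathrm{Acc}(\varphi,\psi,L,\sigma,x_0)$ is a standard accelerated method \cite{Lan} for minimizing $\varphi+\psi$. It sets $z_0=x_0$, $\theta_k=2/(k+1)$ and $K=\lceil5\sqrt{L/\sigma}\rceil$. For $k=1,\dots,K$, it \emph{requests} an estimate $v_k$ of $\nabla\varphi$ at $c_k=(1-\theta_k)x_{k-1}+\theta_kz_{k-1}$ and computes
\[
z_k=\arg\min_z\Big\{\ip{v_k}{z}+\psi(z)+\frac Lk\nm{z-z_{k-1}}^2\Big\},\qquad x_k=(1-\theta_k)x_{k-1}+\theta_kz_k.
\]
It returns $x_K$. Algorithm~\ref{alg} nests two such loops. All radii and batch sizes in it are deterministic.

\begin{algorithm}[htb]
\caption{Accelerated variance reduced prox-linear method}\label{alg}
\smallskip
\textbf{Main loop.} Set $(a,y)=(x^0,g(x^0))$ and run stages $s=0,\dots,S$. The state is carried from each call to the next.

\smallskip
\textbf{Stage $s$.} Set $D_s=2^{-s}D_0$, $\Delta_{\min}=\mu D_s/(12\tau)$ and $\tilde p=x^s$. Compute
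$x^{s+1}=\mathrm{Acc}(H_\tau-\frac\mu6\nm\cdot^2,\frac\mu6\nm\cdot^2,\tau,\frac\mu3,x^s)$. Its $k$th request, at $w$, is answered as follows.
\begin{enumerate}
\item Set $\Delta=\Delta_{\min}+12D_s/k$.
\item While $\Delta>\Delta_{\min}$, run Epoch$(w,\Delta)$ and halve $\Delta$.
\item Answer $\tau(w-\tilde p)-\mu w/3$.
\end{enumerate}
\textbf{Epoch$(w,\Delta)$.} Reset the estimators and set $\delta_{\min}=\tau\Delta/(4M)$. Replace $\tilde p$ by
$\mathrm{Acc}(H,\frac\tau2\nm{\cdot-w}^2,M,\tau,\tilde p)$. Its $k$th request, at $c$, is answered as follows.
\begin{enumerate}
\item Set $\delta=26\Delta/k$.
\item While $\delta>\delta_{\min}$, refine at $c$, apply \eqref{eq:update} with $b=\lceil\Gamma\bar N\delta/\Delta\rceil$, and halve $\delta$.
\item Answer $M(c-a)$.
\end{enumerate}
\textbf{Output.} In Option I, $\hat x$ minimizes $f(g(a)+\partial g(a)(u-a))+\psi_a(u)$. In Option II, $\hat x$ minimizes $\ip{\nabla F(a)}{u}+h(u)+\frac{\mu\kappa}2\nm{u-a}^2$. Return $\hat x$ and a point $\hat\omega$ attaining $h(\hat x)$.
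\smallskip
\end{algorithm}

We assume that all displayed minimizations are solved exactly. They use no inner queries, and in Option II they use no queries at all. They can take more arithmetic than one ADMM sweep, and we do not bound that cost.

\section{Theoretical Results}
\begin{assumption}\label{as:1}
The function $h$ is proper and closed, and its defining minimum is attained wherever it is finite. A closed convex set $\mathbb X$ contains $\operatorname{dom}h$ and $x^0$. The function $F$ is convex on $\mathbb X$, $\Phi$ is $\mu$-strongly convex, and $\nm{x^0-x^*}\le D$.
\end{assumption}
\begin{assumption}\label{as:2}
For all $j$ and $x,x'\in\mathbb X$, we have $\nm{\partial g_j(x)}\le C_g$ and $\nm{\partial g_j(x)-\partial g_j(x')}\le L_g\nm{x-x'}$.
\end{assumption}
\begin{assumption}\label{as:3}
The function $f$ is $C_f$-Lipschitz, and each $f_i+\frac\rho2\nm\cdot^2$ is convex.
\end{assumption}
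\begin{assumption}[optional]\label{as:4}
Each $\nabla f_i$ is $L_f$-Lipschitz, with $L_f>0$ and $L_f\ge\rho$.
\end{assumption}
Without Assumption~\ref{as:4} we set $L_f=\kappa_f=\infty$. Smooth $f_i$ always admit $\rho=L_f$, so our setting contains that of \cite{XX}. If the $g_j$ are affine, $\hat g$ and $\hat J$ are exact and $C_f$ is never used. In that case $f$ need not be Lipschitz, and $\kappa_g=0$.

In \cite{YH} the inner maps are required to satisfy $\nm{g_j(x)-g_j(x')}\le L_G\nm{x-x'}^2$. Taken literally, this makes them constant on a convex domain. We replace it by the constants $L_g$ and $C_f$, as in \cite{XX,ZXc}. We do not need convexity of each $f_i\circ g$, boundedness of $\mathbb X$, or a rank condition on $A$.

For $0<\epsilon\le1/2$, our goal is a pair with
\begin{equation}\label{eq:goal}
A\hat x+B\hat\omega=0,\qquad \E\big[F(\hat x)+R(\hat\omega)\big]-\Phi(x^*)\le\epsilon\mu D^2.
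\end{equation}
At a feasible pair, the KKT conditions show that the error measure $G(u)$ of \cite{YH} equals this objective gap.

\begin{theorem}\label{thm:1}
Under Assumptions \ref{as:1}--\ref{as:3}, Option I with $S=O(\log(\kappa_-/\epsilon))$ achieves \eqref{eq:goal}. It makes
\[
\tO\Big(\big(m+\sqrt{\kappa_-}+m^{3/4}(\kappa_-\kappa_+)^{1/4}\big)\log\frac1\epsilon\Big)
\]
inner queries and solves $\tO(\sqrt{\kappa_-}\log(1/\epsilon))$ subproblems of the form \eqref{eq:model}.
\end{theorem}

Setting $\rho=0$ in \eqref{eq:kappa} gives the following.

\begin{corollary}\label{cor}
If the $f_i$ are convex, the number of inner queries is $\tO((m+Q_*)\log(1/\epsilon))$, where
\[
Q_*=\begin{cases}
m^{3/4}\sqrt{\kappa_g},&\kappa_f\le\kappa_g,\\
m^{3/4}(\kappa_g\kappa_f)^{1/4},&\kappa_g\le\kappa_f\le\sqrt m\,\kappa_g,\\
m^{7/8}\sqrt{\kappa_g},&\sqrt m\,\kappa_g\le\kappa_f\le\infty.
\end{cases}
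\]
\end{corollary}
Thus losing outer smoothness entirely costs a factor of at most $m^{1/8}$. For nonsmooth $f$, some access beyond subgradients is necessary, since subgradient methods have no dimension-free linear rate \cite{NY}. For smooth $f_i$, gradients suffice.

\begin{theorem}\label{thm:2}
Under Assumptions \ref{as:1}--\ref{as:4}, Option II with $S=O(\log(\kappa/\epsilon))$ achieves \eqref{eq:goal}. Its total number of inner and outer queries is
\[
\tO\Big(\big(N+\sqrt{N\kappa}+N^{3/4}(\kappa_-\kappa)^{1/4}\big)\log\frac1\epsilon\Big).
\]
\end{theorem}
The leading factor is always $O(N+N^{3/4}\sqrt\kappa)$, hence $O(N+\min\{\kappa^2,\sqrt N\kappa\})$. With $\kappa$ as in \eqref{eq:kappa}, it is therefore never worse than the composition bounds in Section 1.2, apart from logarithms. It can also be polynomially smaller than $N^{3/4}\sqrt\kappa$. For example, take convex $f_i$, $\kappa_g=N$ and $\kappa_f=N^2$. Our bound is $N^{3/2}$, whereas $N^{3/4}\sqrt\kappa$ is $N^{7/4}$ and the best of the earlier bounds is $N^2$.

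\begin{theorem}\label{thm:3}
Fix $m,n\ge1$ and $1\le\kappa_g\le\kappa_f\le\infty$, with $\kappa_g$ finite. Consider the instances satisfying Assumptions \ref{as:1}--\ref{as:4} with $\rho=0$ whose condition numbers are at most $\kappa_g$ and $\kappa_f$. Suppose that a randomized algorithm knows all data except the $g_j$, makes at most $Q$ inner queries, and returns $\hat x$ with $\Pr(\nm{\hat x-x^*}\le D/8)\ge2/3$ on each such instance. Then $Q=\Omega(m+Q_*)$.

This holds even if every $f_i\circ g$ is strongly convex, $\mathbb X$ is a ball, $A=-B=I$, and $q,r$ are polynomial in $m$ and $\kappa_g$.
\end{theorem}
By strong convexity and Markov's inequality, \eqref{eq:goal} with $\epsilon\le1/384$ implies this accuracy requirement. So for $\kappa_f\ge\kappa_g\ge1$, Corollary~\ref{cor} is optimal up to logarithmic factors, one of which is $\log(1/\epsilon)$. Theorem~\ref{thm:2} is optimal in the same sense when $\rho=0$, $n\le m$ and $1\le\kappa_g\le\kappa_f\le\sqrt m\,\kappa_g$. When $\kappa\ge N\kappa_-$, it gives the rate $N+\sqrt{N\kappa}$ of ordinary convex finite sums.

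\section{Conclusion}
Linear convergence for problem \eqref{eq:prob} does not require a smooth outer function. For convex outer functions, the leading term of the inner query complexity grows from $m^{3/4}\sqrt{\kappa_g}$ to $m^{7/8}\sqrt{\kappa_g}$ as outer smoothness deteriorates, and then stops growing. We have not determined the exact logarithmic factors, the optimal dependence on $\rho$, or the optimal total query count in every regime. The results are theoretical, and we report no experiments.

\section{Appendix}
We use $\mu(\kappa_g+\kappa_\rho)\le M/1000$ throughout. Under Assumption~\ref{as:4}, define
\[
\mathcal B(y,y')=f(y)-f(y')-\ip{\nabla f(y')}{y-y'},\qquad
d_f(y,y')^2=\frac1{8L_fn}\sum_i\nm{\nabla f_i(y)-\nabla f_i(y')}^2.
\]
The functions $\tilde f_i=f_i+\frac\rho2\nm\cdot^2$ are convex and $2L_f$-smooth. Hence the average of $\nm{\nabla\tilde f_i(y)-\nabla\tilde f_i(y')}^2$ is at most $4L_f(\mathcal B(y,y')+\frac\rho2\nm{y-y'}^2)$. Removing the quadratic and using $\rho\le L_f$ gives
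\begin{equation}\label{eq:df}
d_f(y,y')^2\le\mathcal B(y,y')+\rho\nm{y-y'}^2.
\end{equation}
We compare states in the pseudometric defined by
\[
\dist\big((a,y),(a',y')\big)^2=\begin{cases}\nm{a-a'}^2&\text{in Option I},\\ \nm{a-a'}^2+d_f(y,y')^2/M&\text{in Option II}.\end{cases}
\]
The target state for a center $c$ is $Z(c)=(u(c),g(u(c)))$.

The estimation errors are $\eta=\nm{\hat g-g(a)}$, $\zeta=\nm{\bar J-\partial g(a)}$ and $\beta=\nm{\hat v-\nabla f(y)}$, with $\beta=0$ in Option I. The \emph{Lipschitz case} is Option I with $\kappa_f\ge\sqrt m\,\kappa_g$; there we put $V=C_f\eta$. Every other situation is the \emph{smooth case}; there $\bar\kappa\ge\kappa_f$ and we put $V=L_f\eta^2$. Finally, let
\[
\mathcal E_0=750(C_f\zeta/M)^2+8V/M,\qquad \mathcal E=\mathcal E_0+3(C_g\beta/M)^2.
\]
A refinement at $c$ with radius $\delta$ is \emph{valid} if $\rms{\dist((a,y),Z(c))}$ is at most $\delta$ before it and at most $\delta/2$ after it.

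\subsection{Proof of Theorem \ref{thm:1}}
The lemmas of this subsection apply to both options. The first uses the fact, observed in \cite{dA}, that an accelerated method need not accumulate gradient errors.

\begin{lemma}\label{lem:acc}
Let $\varphi$ be convex and $L$-smooth, let $\psi$ be $\sigma$-strongly convex with $\sigma\le L$, and let $u$ minimize $\Psi=\varphi+\psi$. These functions may be random. Suppose $\rms{x_0-u}\le\Delta$ and $\rms{v_k-\nabla\varphi(c_k)}\le\sigma\Delta/4$ for all $k$. Then
\[
\rms{x_K-u}\le\Delta/2,\qquad \rms{c_k-u}\le3\Delta/2,\qquad \rms{c_k-c_{k-1}}\le12\Delta/k\quad(k\ge2).
\]
The bounds on $c_k$ need only the accuracy of the first $k-1$ answers.
\end{lemma}
\begin{proof}
Put $e_k=v_k-\nabla\varphi(c_k)$ and $G_k=\Psi(x_k)-\Psi(u)$. Since $x_k-c_k=\theta_k(z_k-z_{k-1})$ and $L\theta_k/2\le L/k$, smoothness and convexity give
\[
\Psi(x_k)\le(1-\theta_k)\Psi(x_{k-1})+\theta_k\Big[\varphi(c_k)+\ip{\nabla\varphi(c_k)}{z_k-c_k}+\psi(z_k)+\frac Lk\nm{z_k-z_{k-1}}^2\Big].
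\]
Comparing $z_k$ with $u$ in the strongly convex problem defining $z_k$, we get
\[
G_k\le(1-\theta_k)G_{k-1}+\theta_k\Big[\frac Lk\big(\nm{z_{k-1}-u}^2-\nm{z_k-u}^2\big)+\ip{e_k}{u-z_k}-\frac\sigma2\nm{z_k-u}^2\Big].
\]
The last two terms in the bracket sum to at most $\nm{e_k}^2/(2\sigma)$. Multiply by $W_k=k(k+1)/2$ and sum, using $W_k\theta_k=k$ and $W_k(1-\theta_k)=W_{k-1}$:
\[
W_k\E G_k+L\rms{z_k-u}^2\le L\Delta^2+W_k\sigma\Delta^2/32.
\]
We have $12.5\le W_K\sigma/L\le21$. Therefore $\rms{x_K-u}^2\le2\E G_K/\sigma\le(0.16+1/16)\Delta^2\le\Delta^2/4$, and $\rms{z_k-u}\le3\Delta/2$. The latter bound passes to the convex combinations $x_k$ and $c_{k+1}$. The last claim follows from
$c_k-c_{k-1}=\theta_k(z_{k-1}-x_{k-1})+\theta_{k-1}(z_{k-1}-z_{k-2})$.
\end{proof}

\begin{lemma}\label{lem:Z}
$\dist(Z(c),Z(c'))\le2\nm{c-c'}$.
\end{lemma}
\begin{proof}
Let $u=u(c)$ and $u'=u(c')$. Then $\nm{u-u'}\le\nm{c-c'}$, which settles Option I. In Option II we have $M(c-u)-\nabla F(u)\in\partial h(u)$, and likewise at $u'$. Convexity of $F$ and monotonicity of $\partial h$ give
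\[
F(u)-F(u')-\ip{\nabla F(u')}{u-u'}\le\ip{\nabla F(u)-\nabla F(u')}{u-u'}\le M\big(\ip{c-c'}{u-u'}-\nm{u-u'}^2\big).
\]
By Taylor's formula for $g$, the left side differs from $\mathcal B(g(u),g(u'))$ by at most $\mu\kappa_g\nm{u-u'}^2/2$. By \eqref{eq:df},
\[
\dist(Z(c),Z(c'))^2\le\ip{c-c'}{u-u'}+\frac{\mu(\kappa_g/2+\kappa_\rho)}M\nm{u-u'}^2\le2\nm{c-c'}^2.\qedhere
\]
\end{proof}

The next lemma is the source of the improvement. An error $\eta$ in the inner value perturbs a plug-in gradient by up to $C_gL_f\eta$. Its effect on our estimate of $\nabla H$ has order only $\sqrt{M\min\{C_f\eta,L_f\eta^2\}}$.

\begin{lemma}\label{lem:stab}
Let $u^*=u(c)$. For every $u\in\operatorname{dom}h$,
\[
\dist\big((u,\ell(u)),Z(c)\big)^2\le\frac1{10}\nm{a-u^*}^2+\frac3M\big(\hat P(u)-\hat P(u^*)\big)+\mathcal E_0.
\]
\end{lemma}
\begin{proof}
Put $d=\nm{u-u^*}$, $s=\nm{a-u^*}$ and $w=d+2s$. Then $\nm{u-a}+\nm{u^*-a}\le w$ and $w^2\le2d^2+8s^2$. Write $\ell(z)=g(z)+e_0+e_1(z)$ with $e_0=\hat g-g(a)$. On $\mathbb X$ we have $\nm{e_1(z)}\le\zeta\nm{z-a}+\frac{L_g}2\nm{z-a}^2$. Thus
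\begin{equation}\label{eq:T1}
T_1:=C_f\big(\nm{e_1(u)}+\nm{e_1(u^*)}\big)\le\frac{250C_f^2\zeta^2}M+\Big(\frac M{1000}+\frac{\mu\kappa_g}2\Big)w^2.
\end{equation}

\emph{Lipschitz case.} The point $u^*$ minimizes the $M$-strongly convex function $F+\psi_c$, and $f$ is Lipschitz. Hence
\begin{equation}\label{eq:lip}
\hat P(u)-\hat P(u^*)\ge\frac M2d^2-2C_f\eta-T_1.
\end{equation}

\emph{Smooth case.} Let $y^*=g(u^*)$ and $\lambda=\nabla f(y^*)$. Since $-\partial g(u^*)^T\lambda\in\partial\psi_c(u^*)$,
\[
\ip{\lambda}{g(u)-y^*}+\psi_c(u)-\psi_c(u^*)\ge\frac{M-\mu\kappa_g}2d^2.
\]
Moreover,
\begin{align*}
f(\ell(u))&\ge f(y^*)+\ip{\lambda}{g(u)-y^*}+\ip{\lambda}{e_0}-C_f\nm{e_1(u)}+\mathcal B(\ell(u),y^*),\\
f(\ell(u^*))&\le f(y^*+e_0)+C_f\nm{e_1(u^*)}\le f(y^*)+\ip{\lambda}{e_0}+\frac{L_f}2\eta^2+C_f\nm{e_1(u^*)}.
\end{align*}
The term $\ip{\lambda}{e_0}$ cancels on subtraction. Since $\nm{\ell(u)-y^*}\le\eta+C_gw$, inequality \eqref{eq:df} gives
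$\mathcal B(\ell(u),y^*)\ge d_f(\ell(u),y^*)^2-2L_f\eta^2-2\mu\kappa_\rho w^2$. Altogether,
\begin{equation}\label{eq:smooth}
\hat P(u)-\hat P(u^*)\ge d_f(\ell(u),y^*)^2+\frac M2d^2-\frac52L_f\eta^2-\mu\Big(\frac{\kappa_g}2+2\kappa_\rho\Big)w^2-T_1.
\end{equation}

Insert \eqref{eq:T1} into \eqref{eq:lip} or \eqref{eq:smooth}. In both cases the terms containing $w^2$ amount to at most $0.003Mw^2\le0.006Md^2+0.024Ms^2$. It follows that
\[
\frac M3\dist\big((u,\ell(u)),Z(c)\big)^2\le\hat P(u)-\hat P(u^*)+0.024Ms^2+\frac{250C_f^2\zeta^2}M+\frac52V.
\]
Multiplying by $3/M$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:est}
Consider a refinement with radius $\delta$. If all earlier refinements of its epoch are valid, then $\E\mathcal E\le\delta^2/10$ at its start.
\end{lemma}
\begin{proof}
Let the epoch have radius $\Delta$. Let $\delta_t$, $b_t$ and $(a_t,y_t)$ be the radii, batch sizes and resulting states of the earlier refinements. By validity, the $t$th move has length at most $2\delta_t$ in $\rms{\dist(\cdot,\cdot)}$. The schedule gives
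\[
\sum_t\delta_t\le\sum_{k\le K}\frac{52\Delta}k\le\Lambda\Delta,\qquad
\delta^2>\frac{\tau^2\Delta^2}{16M^2}\ge\frac{\mu\bar\kappa\Delta^2}{16M\bar N},\qquad
\Theta:=\sum_t\frac{\delta_t^2}{b_t}\le\frac{\Lambda\Delta^2}{\Gamma\bar N}.
\]
In particular,
\begin{equation}\label{eq:Theta}
\mu\bar\kappa\,\Theta/M\le16\Lambda\delta^2/\Gamma.
\end{equation}
Each new state is fixed before its batch is drawn. So the errors of $\hat g,\hat J,\hat v$ are martingales that start at zero. Orthogonality of their increments gives $\E\eta^2\lesssim C_g^2\Theta$ and, in Option II, $\E\beta^2\lesssim L_fM\Theta$.

For the Jacobian we use the Schatten $\nu$-norm, which lies between $\nm\cdot$ and $e\nm\cdot$. The uniform smoothness inequality of \cite{BCL} implies, for $\nu\ge2$,
\[
\tfrac12\big(\nm{U+Y}_\nu^2+\nm{U-Y}_\nu^2\big)\le\nm U_\nu^2+(\nu-1)\nm Y_\nu^2.
\]
For fixed $U$ and centered $Y$, Jensen's inequality gives $\E\nm{U-Y}_\nu^2\ge\nm U_\nu^2$. Hence $\E\nm{U+Y}_\nu^2\le\nm U_\nu^2+2\nu\E\nm Y_\nu^2$. Apply this to one sample at a time. Clipping at most doubles the spectral error, so $\E\zeta^2\lesssim\nu L_g^2\Theta$.

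By \eqref{eq:Theta} and $\mu\kappa_g\le M$, we get $\E(C_f\zeta/M)^2\lesssim\nu\Lambda\delta^2/\Gamma$. In the smooth case, also
\[
\E\big[V/M+(C_g\beta/M)^2\big]\lesssim\mu\kappa_f\Theta/M\lesssim\Lambda\delta^2/\Gamma.
\]

It remains to bound $\E\eta$ in the Lipschitz case. Let $Y_t$ be the error of $\hat g$ after update $t$. Let $U_t$ be the sum of the conditional variances of its first $t$ increments. We use Burkholder's inequality $\E\nm{Y_t}\le2\E\sqrt{U_t}$. To verify it, put $X_t=\nm{Y_t}^2+U_t$. Conditionally on the history before batch $t$, Jensen's inequality bounds the mean of $\sqrt{X_t}-\sqrt{X_{t-1}}$ by
\[
\sqrt{X_{t-1}+2(U_t-U_{t-1})}-\sqrt{X_{t-1}}\le2\big(\sqrt{U_t}-\sqrt{U_{t-1}}\big),
\]
because $X_{t-1}\ge U_{t-1}$. Summing proves the inequality.

Each bracket in the first line of \eqref{eq:update} has norm at most $L_g\nm{a_t-a_{t-1}}\max_l\nm{a_l-a_0}$. Also $\rms{\max_l\nm{a_l-a_0}}\le2\Lambda\Delta$. Cauchy--Schwarz therefore gives $\E\eta\le8L_g\Lambda\Delta\sqrt\Theta$. Since $\bar N=m$ and $\bar\kappa\ge\sqrt m\,\kappa_g$ in this case,
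\[
\frac{\E V}M\le\frac{8\mu\kappa_g\Lambda^{3/2}\Delta^2}{M\sqrt{\Gamma m}}\le\frac{128\Lambda^{3/2}}{\sqrt\Gamma}\,\delta^2.
\]
With $\Gamma=C_1\nu\Lambda^3$ and $C_1$ large enough, these bounds give $\E\mathcal E\le\delta^2/10$.
\end{proof}

\begin{lemma}\label{lem:sched}
Suppose that the refinement has the following property:
\begin{equation}\label{eq:halve}
\text{if }\rms{\dist((a,y),Z(c))}\le\delta\text{ and }\E\mathcal E\le\delta^2/10\text{ at its start, then it is valid.}
\end{equation}
Then $\rms{a-x^*}\le3D_s$ at the end of stage $s$. Each stage makes $O(\Lambda^2\sqrt{M/\mu})$ refinements. Its resets and updates use $O(\Gamma\Lambda^2\bar N\sqrt{\tau/\mu}+\Lambda^2\sqrt{M/\mu})$ queries.
\end{lemma}
\begin{proof}
We prove the following statements by induction in order of execution:
\begin{enumerate}
\item[(a)] each stage starts with $\rms{x^s-x^*}\le D_s$;
\item[(b)] each epoch starts with $\rms{\tilde p-p(w)}\le\Delta$;
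\item[(c)] each refinement starts with $\rms{\dist((a,y),Z(c))}\le\delta$.
\end{enumerate}
By (c), Lemma~\ref{lem:est} and \eqref{eq:halve}, every completed refinement is valid. So each answer inside an epoch has error at most $M\delta_{\min}=\tau\Delta/4$. By Lemma~\ref{lem:acc}, every completed epoch halves the bound in (b). So each answer inside a stage has error at most $\tau\Delta_{\min}=(\mu/3)D_s/4$, and every completed stage halves the bound in (a). It remains to check the first radius of each while loop.

\emph{First radius in (b).} For $k=1$, we have $\tilde p=w=x^s$, and firm nonexpansiveness gives $\rms{w-p(w)}\le D_s$. For $k\ge2$, Lemma~\ref{lem:acc} and nonexpansiveness of $p$ give the bound $\Delta_{\min}+12D_s/k$.

\emph{First radius in (c).} For $k\ge2$, Lemmas \ref{lem:acc} and \ref{lem:Z} give the bound $\delta_{\min}+24\Delta/k$. Since $5\le K\le6\sqrt{M/\tau}$, we have $\delta_{\min}\le9\Delta/K^2\le2\Delta/k$, as required.

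For $k=1$, let $\Delta'$ and $c'$ be the radius and last request of the preceding epoch, if there is one. The state is then within $\Delta'/4$ of $Z(c')$. There are three cases.
\begin{itemize}
\item The preceding epoch is in the same stage. Then $\Delta'\le2\Delta$ and $c$ is its output, so $\rms{c-c'}\le2\Delta'$. The state is within $\Delta'/4+4\Delta'\le26\Delta$ of $Z(c)$.
\item The preceding epoch ended stage $s$. Then $\Delta'\le D_s/6$, and Lemma~\ref{lem:acc} at both levels gives
\begin{equation}\label{eq:end}
\rms{c'-x^*}\le\tfrac32\Delta'+\tfrac32D_s\le2D_s.
\end{equation}
As $c=x^{s+1}$, we get $\rms{c-c'}\le5D_s/2$. The state is within $6D_s=12D_{s+1}\le\Delta$ of $Z(c)$.
\item There is no preceding epoch. In Option II, $d_f(g(x^0),g(x^*))^2\le\mu\kappa_fD^2/8$. So in both options the initial state is within $D_0$ of $Z(x^*)$, and hence within $3D_0\le\Delta$ of $Z(x^0)$.
\end{itemize}
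This completes the induction. By \eqref{eq:end} and nonexpansiveness of $u(\cdot)$, stage $s$ ends with $\rms{a-x^*}\le3D_s$.

Every while loop runs $O(\Lambda)$ times. Thus a stage has $O(\Lambda\sqrt{\tau/\mu})$ epochs, and an epoch has $O(\Lambda\sqrt{M/\tau})$ refinements. A reset costs $O(\bar N)$ queries. The batch sizes of an epoch sum to at most $\Gamma\Lambda\bar N$ plus its number of refinements. The stated counts follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
In Option I we have $\hat P(a')\le\hat P(u^*)$. Under the hypotheses of \eqref{eq:halve}, Lemma~\ref{lem:stab} gives $\rms{a'-u^*}^2\le\delta^2/5$. So Lemma~\ref{lem:sched} applies.

The function minimized in the output step lies between $\Phi(u)$ and $\Phi(u)+M\nm{u-a}^2$. Therefore
\[
\E\Phi(\hat x)-\Phi(x^*)\le M\rms{a-x^*}^2\le9M4^{-S}D^2.
\]
This is at most $\epsilon\mu D^2$ for some $S=O(\log(\kappa_-/\epsilon))$. The counts follow from $M/\mu=1000\kappa_-$ and $m\sqrt{\tau/\mu}\lesssim m+m^{3/4}(\kappa_-\kappa_+)^{1/4}$.
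\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{lemma}\label{lem:sgd}
The refinement of Option II has property \eqref{eq:halve}.
\end{lemma}
\begin{proof}
The function $\varphi=f\circ\ell$ is $\mu\kappa_f$-smooth, and $\varphi+\frac{\mu\kappa_\rho}2\nm\cdot^2$ is convex. Put
\[
u^*=u(c),\qquad d_t=\nm{u_t-u^*},\qquad X_t=\E\dist\big((u_t,\ell(u_t)),Z(c)\big)^2.
\]
Write $v_t=\nabla\varphi(u_t)+e+\xi_t$, where $e=\bar J^T(\hat v-\nabla f(y))$. Then $\nm e\le C_g\beta$, and $\xi_t$ is conditionally centered. The triangle inequality for $d_f$ through $g(u^*)$ gives
\begin{equation}\label{eq:var}
\E\nm{\xi_t}^2\le8\mu\kappa_f\,\E d_f(\ell(u_t),y)^2\le16\mu\kappa_fM(X_t+\delta^2).
\end{equation}
The two curvature bounds on $\varphi$ and the optimality of $u_{t+1}$ in \eqref{eq:sgd} imply
\[
\hat P(u_{t+1})-\hat P(u^*)\le\frac{\alpha+\mu\kappa_\rho}2d_t^2-\frac{\alpha+M}2d_{t+1}^2-\frac{\alpha-\mu\kappa_f}2\nm{u_{t+1}-u_t}^2+\ip{e+\xi_t}{u^*-u_{t+1}}.
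\]
We have $\E\ip{\xi_t}{u^*-u_t}=0$, and Young's inequality gives
\[
\ip{e}{u^*-u_{t+1}}\le\frac{\nm e^2}M+\frac M4d_{t+1}^2,\qquad
\ip{\xi_t}{u_t-u_{t+1}}\le\frac{\nm{\xi_t}^2}\alpha+\frac\alpha4\nm{u_{t+1}-u_t}^2.
\]
Since $\mu\kappa_\rho\le M/2$ and $\mu\kappa_f\le\alpha/2$, it follows that
\[
\E\big[\hat P(u_{t+1})-\hat P(u^*)\big]\le\Big(\frac\alpha2+\frac M4\Big)\E\big[d_t^2-d_{t+1}^2\big]+\frac{C_g^2\E\beta^2}M+\frac{\E\nm{\xi_t}^2}\alpha.
\]
Let $\bar X=I^{-1}\sum_{t=1}^IX_t$, which is the mean squared distance of the new state from $Z(c)$. Average the last display over $t$, and apply Lemma~\ref{lem:stab} and \eqref{eq:var}:
\[
\bar X\le\frac{\delta^2}{10}+\E\mathcal E+\frac{3\alpha}{MI}\delta^2+\frac{48\mu\kappa_f}\alpha\Big(\bar X+\delta^2+\frac{X_0}I\Big).
\]
Both $3\alpha/(MI)$ and $48\mu\kappa_f/\alpha$ are at most $0.01$. From $d_f(\hat g,g(u^*))^2\le L_f(\eta+C_gd_0)^2/8$ we get $X_0\le(\alpha/M)\delta^2+\E\mathcal E_0$. Hence $X_0/I\le\delta^2$. Thus $0.99\bar X\le0.23\delta^2$, and $\bar X\le\delta^2/4$.
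\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Lemmas \ref{lem:sched} and \ref{lem:sgd}, the final state satisfies $\rms{a-x^*}\le3\cdot2^{-S}\sqrt\kappa D$. By the chain rule, $F$ is $\mu\kappa$-smooth on $\mathbb X$. The proximal gradient step that produces the output therefore gives $\Phi(\hat x)-\Phi(x^*)\le\frac{\mu\kappa}2\nm{a-x^*}^2$. So some $S=O(\log(\kappa/\epsilon))$ suffices.

A refinement uses $2I=O(1+\mu\kappa/M)$ outer queries. Up to logarithms, a stage thus costs
\[
N\sqrt{\tau/\mu}+\sqrt{M/\mu}+\kappa\sqrt{\mu/M}.
\]
The second term is $O(\sqrt\kappa)$. Since $\kappa\le NM/\mu$, the third is at most $N^{3/4}(\kappa M/\mu)^{1/4}\le N\sqrt{\tau/\mu}$. Finally,
\[
N\sqrt{\tau/\mu}\lesssim N+N^{3/4}\big((\kappa_-+\kappa/N)\kappa\big)^{1/4}\le N+N^{3/4}(\kappa_-\kappa)^{1/4}+\sqrt{N\kappa}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}
Symbols introduced in this subsection are local to it. We take $A=-B=I$, $x^0=0$ and $f_i=f$ for all $i$. The regularizer $R$ is the indicator of the ball $\mathbb X$ of radius $D$.

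The objective will be a smoothed version of Nemirovski's function \cite{NY} in $T$ hidden coordinates. We hide them with flat regions, as in \cite{WS}. The index of each hidden coordinate is split among the $m$ inner maps by Shamir's secret sharing \cite{Sh}. Spreading each stage of a hard chain over all components is also the idea of \cite{PTJ}, which treats ordinary nonconvex sums. Here the shares are decoded by a known convex outer function, and the composition is convex.

\paragraph{Construction.}
Fix an even $T\ge2$ and $b\in[m^{-1/2},m^{-1/4}]$. Put $\mu=1/(3T^2)$ and $D=5T^{3/2}$. Choose a prime $p\in[400m^2T^4,800m^2T^4]$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_p$ of degree at most $d=\lfloor m/2\rfloor$. For $P\in\mathcal P$, define the unit vector
\[
w_P=\frac1{\sqrt m}\sum_{j=1}^m\mathbf e_{j,P(j)}\in\mathbb R^{m\times p},
\]
where the $\mathbf e_{j,l}$ are standard basis vectors. Distinct polynomials agree in at most $d$ points, so $\ip{w_P}{w_{P'}}\le1/2$ for $P\ne P'$.

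An instance is specified by $P_1,\dots,P_T\in\mathcal P$. Its variable is $x=(x_{k,l})$, with $1\le k\le T$ and $l\in\mathbb F_p$. The hidden coordinates are $t_k=x_{k,P_k(0)}$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $[-1/2,1/2]$ and $1$ outside $(-1,1)$. Define
\[
\gamma(t)=t\big(1-\phi(t/b)\big),\qquad \chi_1=1,\qquad \chi_k=1-\big(1-\phi(t_{k-1})\big)\big(1-\phi(t_k)\big)\quad(k\ge2).
\]
Then $|\gamma|\le b$, $|\gamma'|\lesssim1$, $|\gamma''|\lesssim1/b$, and $\gamma(t)=t$ for $|t|\le b/2$. The output $Y=(y_0,(y_k,v_k,z_k)_{k\le T})$ of $g_j$ is
\[
y_0=\frac\mu2\nm x^2,\qquad y_k=t_k-\gamma(t_k),\qquad v_{k,l}=\gamma(x_{k,l}),\qquad z_k=6b\sqrt m\,\chi_k\,\mathbf e_{j,P_k(j)}.
\]
In the average $g$, the last block is $z_k=6b\chi_kw_{P_k}$.

The outer function is built from affine pieces indexed by $k\le T$ and $P\in\mathcal P$:
\begin{gather*}
a_{k,P}(Y)=y_k+v_{k,P(0)}+\ip{w_P}{z_k}-6b-3k,\\
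f(Y)=y_0+\max_\pi\Big\{\sum_{k,P}\pi_{k,P}\,a_{k,P}(Y)-\frac b6\Big\|\sum_{k,P}\pi_{k,P}\nabla a_{k,P}\Big\|^2\Big\}.
\end{gather*}
The maximum is over probability vectors $\pi$. The function $f$ does not depend on $P_1,\dots,P_T$.

\begin{lemma}\label{lem:inst}
The function $f$ is convex, and $F(x)=\frac\mu2\nm x^2+\mathcal S(t)$, where
\[
\mathcal S(t)=\max\Big\{\sum_k\bar\pi_k(t_k-3k)-\frac b2\nm{\bar\pi}^2:\ \bar\pi\ge0,\ \sum_k\bar\pi_k=1\Big\}.
\]
The minimizer satisfies $\nm{x^*}<D$ and $|t_k^*|\ge3T/2$ for all $k$. For an absolute constant $C_*\ge1$, one can take $C_fL_g/\mu\le C_*T^2/b$ and $C_g^2L_f/\mu\le C_*T^2bm$.
\end{lemma}
\begin{proof}
\emph{Constants.} The function $f-y_0$ is the Moreau envelope of $\max_{k,P}a_{k,P}$ with quadratic $\frac3{2b}\nm\cdot^2$, and $\nm{\nabla a_{k,P}}^2=3$. So $f$ is convex with $C_f=2$ and $L_f=3/b$.

Apart from $y_0$, each output coordinate of $g_j$ depends on at most two inputs, and each input affects at most four outputs. The coordinate $y_0$ has gradient norm at most $\mu D\le2$ and curvature $\mu\le1$. Hence $C_g\lesssim1+b\sqrt m\lesssim b\sqrt m$ and $L_g\lesssim1/b+b\sqrt m\lesssim1/b$.

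\emph{The composition.} At $Y=g(x)$ we have
\begin{equation}\label{eq:pieces}
a_{k,P_k}=t_k-3k-6b(1-\chi_k),\qquad a_{k,P}\le t_k-3k-b\quad(P\ne P_k).
\end{equation}
Given $\pi$, put $\bar\pi_k=\sum_P\pi_{k,P}$. Let $\theta$ be the total weight of the pairs with $P\ne P_k$. The gradients of the pieces have nonnegative entries and are orthogonal for different $k$. Thus
\[
\Big\|\sum_{k,P}\pi_{k,P}\nabla a_{k,P}\Big\|^2\ge3\sum_k\pi_{k,P_k}^2\ge3\big(\nm{\bar\pi}^2-2\theta\big).
\]
By \eqref{eq:pieces}, the expression maximized in $f$ is at most $\sum_k\bar\pi_k(t_k-3k)-b\theta-\frac b2\nm{\bar\pi}^2+b\theta\le\mathcal S(t)$.

Conversely, let $\bar\pi$ attain $\mathcal S(t)$. If $\chi_k<1$, then $k\ge2$ and $|t_{k-1}|,|t_k|<1$. So $t_{k-1}-3(k-1)$ exceeds $t_k-3k$ by more than $1\ge b$. Moving a little weight from $k$ to $k-1$ would increase the objective, and therefore $\bar\pi_k=0$. By \eqref{eq:pieces}, the choice $\pi_{k,P_k}=\bar\pi_k$ then attains $\mathcal S(t)$ in the definition of $f$.

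\emph{The minimizer.} Put
\[
\bar\pi_k=\frac1T+\frac{3\big((T+1)/2-k\big)}{b+1/\mu}\in\Big[\frac1{2T},\frac3{2T}\Big],\qquad t_k^*=-\frac{\bar\pi_k}\mu,
\]
and set all other coordinates of $x^*$ to zero. The $\bar\pi_k$ sum to one, and $t_k^*-3k-b\bar\pi_k$ does not depend on $k$. Hence $\nabla\mathcal S(t^*)=\bar\pi$ and $\nabla F(x^*)=0$. Finally, $3T/2\le|t_k^*|\le9T/2$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $P_1,\dots,P_T$ be independent and uniform in $\mathcal P$. An algorithm with at most $mT/4$ inner queries achieves $\nm{\hat x-x^*}\le D/8$ with probability at most $1/4$.
\end{lemma}
\begin{proof}
Projecting onto $\mathbb X$, we may assume $\hat x\in\mathbb X$. Divide the queries into consecutive blocks of length $d+1\ge m/2$. There are at most $T/2$ blocks. Regard $\hat x$ as the first point of block $T/2+1$. Call a point of block $k$ \emph{quiet} if $|t_l|<b/2$ for all $l\ge k$.

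Near a quiet point of block $k$, we have $y_l=0$ for $l\ge k$ and $\chi_l=0$ for $l>k$. Also $\chi_k=\phi(t_{k-1})$ if $k\ge2$. The coordinates $y_0$ and $v$ never depend on the instance. So the value and Jacobian of $g_j$ at that point are given by a formula involving only $P_1,\dots,P_{k-1}$ and the single share $P_k(j)$.

Consider a simulated run in which every query is answered by this formula. When a point of block $k$ is chosen, the history depends only on the algorithm's randomness, on $P_1,\dots,P_{k-1}$, and on at most $d$ values of $P_k$ at nonzero arguments. Any $d+1$ values of a uniform element of $\mathcal P$ at distinct arguments are independent and uniform. So conditionally on this information, $P_l(0)$ is uniform in $\mathbb F_p$ for each $l\ge k$.

A point of $\mathbb X$ has at most $4D^2/b^2\le100mT^3$ coordinates of absolute value at least $b/2$. Each point therefore fails to be quiet with probability at most $100mT^3/p$. There are at most $mT$ points, so all are quiet with probability at least $3/4$.

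On this event the simulated and real runs coincide. The output then has $|t_l|<1/2$ for the $T/2$ indices $l>T/2$. By Lemma~\ref{lem:inst}, $\nm{\hat x-x^*}\ge T\sqrt{T/2}>D/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
We first show that $Q>m/4$. Take $\mathbb X=[-1,1]$, $f(y)=y$ and $g_j(x)=x^2/2+\xi m x\,\mathbf 1\{j=j^*\}$, with a uniform index $j^*$ and an independent uniform sign $\xi$. Here $\mu=D=C_f=L_g=1$, $L_f$ can be taken arbitrarily small, and $x^*=-\xi$. With at most $m/4$ queries, the algorithm finds $j^*$ with probability at most $1/4$. Otherwise it has no information about $\xi$. Its success probability is thus at most $5/8<2/3$.

Now put $\kappa'=\min\{\kappa_f,\sqrt m\,\kappa_g\}$ and $b=\sqrt{\kappa'/(m\kappa_g)}$. Then $b\in[m^{-1/2},m^{-1/4}]$ and $Q_*=m\sqrt{b\kappa_g}$. If $b\kappa_g<4C_*$, then $Q_*=O(m)$ and we are done.

Otherwise let $T$ be the largest even integer with $C_*T^2\le b\kappa_g$. By Lemma~\ref{lem:inst}, the two condition numbers of every constructed instance are at most $\kappa_g$ and $b^2m\kappa_g=\kappa'\le\kappa_f$. Its dimensions are polynomial in $m$ and $\kappa_g$. An algorithm that succeeds with probability $2/3$ on every instance also does so on a random one. Lemma~\ref{lem:hide} therefore gives $Q>mT/4=\Omega(Q_*)$.
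\end{proof}

\end{document}
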